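# An exponential gap between Taylor envelopes and optimal data-driven dissipativity verification on the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor polynomials combined with a set-membership yield envelopes of unknown nonlinear dynamics, from which dissipativity can be verified. We determine how far the number of samples needed by this approach can be reduced. The operation set is the unit simplex in $\mathbb R^n$, all partial derivatives of order $k+1\ge2$ share a known bound, and the sample points can be chosen. Suppose the envelope must be narrower, by a factor $\Lambda^{k+1}\ge1$, than the remainder bound of a single Taylor polynomial. Then piecewise Taylor envelopes need at least $(\Lambda/4)^n$ samples, however many expansion points are used. For exact or sufficiently accurate samples, the optimal number is $\binom{n+(k+1)\Lambda^2}{n}^{\Theta(1)}$ with absolute constants. This is polynomial in $n$ for fixed $k$ and $\Lambda$, and one explicit polynomial model attains it. An analogous separation holds for verifying dissipativity with a margin. Finally, we consider the $\mathcal L_2$-gain of a specific stable linear system under unit derivative bounds, exact samples and fixed $k$. The optimal number of samples is $\exp(n^{2/(k+1)+o(1)})$, whereas Taylor envelopes need $n^{(1-o(1))n/(k+1)}$ samples or more to verify any finite gain.

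## I. Introduction

Dissipativity [2] allows a controller to be designed from an energy inequality instead of a model. To verify it from finitely many samples of a nonlinear vector field, one must bound the field between the samples. Under a Lipschitz bound, the tightest such envelope is explicit [4]. Under bounds on the partial derivatives of order $k+1$, Martin and Allgöwer [1] collect all Taylor polynomials (TP) that match the data up to the remainder bound. They intersect the resulting envelopes over several expansion points and verify dissipativity by sum of squares (SOS) optimization. The survey [3] describes the subsequent use of this representation for controller design. Its conservatism is discussed in [1] but not quantified in general.

Known lower bounds do not answer this question. The results of [5] and [6] concern input-output operators sampled by entire trajectories. On the cube, uniform recovery of smooth functions needs exponentially many samples with any method [7]. Krieg [8] determines the order on the cube for each fixed even smoothness, with constants that depend on the smoothness. These results might suggest that the exponential cost of refining TP envelopes is unavoidable.

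The contribution of this article is to show that on the simplex this cost is caused by the method. The simplex is the natural operation set when nonnegative quantities, such as tank contents or concentrations, have a bounded total. For $k\ge1$, a common derivative bound and freely chosen sample points, we prove three results.

1. We determine the logarithm of the optimal number of samples for an envelope up to absolute constants. The result holds simultaneously in the dimension, the order, and every accuracy at least as fine as that of a single TP. The optimum grows polynomially in the dimension, whereas TP envelopes of a fixed, sufficiently fine accuracy need exponentially many samples (Theorem 8).
2. An analogous separation holds for dissipativity with a margin (Theorem 11). For bounded dynamics, normalized quadratic storage functions and a fixed strictness, a semidefinite program (SDP) of polynomial size suffices (Corollary 12).
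3. For the $\mathcal L_2$-gain of a linear example with exact samples and fixed $k$, we determine the logarithm of the optimal number up to a factor $\ln n$. For $k\ge2$ the optimum is subexponential, whereas TP envelopes need superexponentially many samples (Theorem 13).

The upper bound uses known ideas. Regular grids give dimension-free guarantees for optimizing polynomials of fixed degree over the simplex [9], which [10] explains through Bernstein polynomials. Extrapolation of Bernstein polynomials is due to Butzer [11]. Closest to our estimate, Chassagneux, Szpruch and Tse [12] derive and extrapolate dimension-free expansions of each fixed order for smooth functionals of empirical measures. We use this mechanism, but need the exact rate for both parities of $k$ and its exact dependence on $k$.

The lower bounds follow the usual strategy of hiding a function between the samples, with bumps as in [8] and ridge functions as in [7]. To match the dependence on $k$, we construct a bump as an infinite product of Bernoulli tail probabilities.

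Section II collects notation and standard inequalities. Section III treats envelopes, Section IV dissipativity with a margin, and Section V the $\mathcal L_2$-gain. Section VI concludes.

## II. Notation and preliminaries

Throughout, $k\ge1$ and $m=k+1$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_k,C_k$ depend only on $k$. We write $e_i$ for the unit vectors, $\mathrm e$ for Euler's number, and $\Pi_k$ for the polynomials of total degree at most $k$. With $0\in\mathbb N$, let

$$\mathbb P=\{\xi\in\mathbb R^n:\xi\ge0,\ \|\xi\|_1\le1\},\qquad \mathbb G_N=\mathbb P\cap\tfrac1N\mathbb N^n .$$

The simplex $\mathbb P$ has volume $1/n!$, and an $\ell_1$-ball of radius $D$ has volume $(2D)^n/n!$. For real $t>0$, define

$$H(t)=\ln\binom{n+t}{n}=\sum_{i=1}^n\ln(1+t/i).$$

Then $|\mathbb G_N|=\dim\Pi_N=\mathrm e^{H(N)}$. Concavity and comparison with an integral give

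$$H(at)\le aH(t)\ \ (a\ge1),\qquad H(t)\le\min\{n\ln(\mathrm e(1+t/n)),\ t\ln(\mathrm e(1+n/t))\}.\tag{1}$$

If all partial derivatives of order $j$ are bounded by $M$, then the $j$-th derivative in directions $v_1,\dots,v_j$ is bounded by $M\prod_l\|v_l\|_1$. We also use the following classical facts.

- *Bernstein's inequality* [13]. A bounded continuous function $F$ has *type* $\sigma$ if its Fourier transform is supported in $[-\sigma,\sigma]^n$. In that case $|\partial^\alpha F|\le\sigma^{|\alpha|}\sup|F|$. Types add under multiplication.
- *Markov's inequality.* On an interval of length $\rho$, a polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le2k^2\rho^{-1}\max|P|$.
- *Chernoff's bounds.* Let $Y$ be a sum of independent Bernoulli variables and $0\le y<y'$. Then $\exp(-(y'-y)^2/(2y'))$ bounds $\Pr[Y\ge y']$ if $\mathbb EY\le y$, and bounds $\Pr[Y\le y]$ if $\mathbb EY\ge y'$.
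- *Interpolation on the simplex* [14]. Every $P\in\Pi_k$ satisfies $\max_{\mathbb P}|P|\le\binom{2k-1}{k}\max_{\mathbb G_k}|P|\le4^k\max_{\mathbb G_k}|P|$.

## III. Sample complexity of data-based envelopes

We first define the envelopes to be compared. We then derive an obstruction for TP envelopes, a better envelope, and an obstruction for all methods. Theorem 8 combines the three.

### A. Problem setup

Let $\mathcal F_M$ be the set of $m$ times continuously differentiable functions $f:\mathbb P\to\mathbb R$ with $|\partial^\alpha f|\le M$ for all $|\alpha|=m$.

**Assumption 1 (Prior knowledge and data).** The unknown function $f$ belongs to $\mathcal F_M$ for a known $M>0$. The samples $(\tilde\xi_i,\tilde y_i)\in\mathbb P\times\mathbb R$, $i=1,\dots,S$, satisfy $|\tilde y_i-f(\tilde\xi_i)|\le\epsilon$.

We call the samples *exact* if $\epsilon=0$. A function is *consistent* if it satisfies Assumption 1 for the given data. Vector-valued functions are treated componentwise. By the multinomial theorem, the tighter of the two remainder bounds in [1] equals, for the expansion point $\omega$,

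$$\sum_{|\alpha|=m}\frac{M}{\alpha!}|(\xi-\omega)^\alpha|=\frac M{m!}\|\xi-\omega\|_1^m=:r(\xi-\omega).$$

**Definition 2 (Envelopes).** The *exact envelope* $E^*$ is the union of the graphs of all consistent functions. The *TP envelope* is

$$E^{\mathrm{TP}}=\bigcap_{\omega\in\mathbb P}\ \bigcup_{P\in\Sigma_\omega}\{(\xi,y)\in\mathbb P\times\mathbb R:|y-P(\xi)|\le r(\xi-\omega)\},$$

where

$$\Sigma_\omega=\{P\in\Pi_k:|P(\tilde\xi_i)-\tilde y_i|\le r(\tilde\xi_i-\omega)+\epsilon,\ i=1,\dots,S\}.$$

An envelope has *accuracy* $\delta$ if its section at each $\xi\in\mathbb P$ has diameter at most $2\delta$. Let $S^*(\delta)$ and $S^{\mathrm{TP}}(\delta)$ be the smallest numbers of sample points for which the respective envelope has accuracy $\delta$, for exact samples of every $f\in\mathcal F_M$.

Every valid envelope contains $E^*$. The envelopes $E(f)$ and $E'(f)$ of [1], with $M_{i,\alpha}=M$, contain $E^{\mathrm{TP}}$. Indeed, they use finitely many expansion points, a larger polynomial remainder bound, an outer ellipsoid for $\Sigma_\omega$, and constraints summed over the components. Each of these steps enlarges the envelope, as does a positive noise bound. Lower bounds for $E^{\mathrm{TP}}$ therefore apply to [1], and persist if all these relaxations are removed.

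A single TP at the origin has remainder at most $M/m!$ on $\mathbb P$. We measure the accuracy relative to this value by

$$\delta=\frac{M}{m!}\Lambda^{-m},\qquad \tau=m\Lambda^2.\tag{2}$$

### B. An obstruction for TP envelopes

**Lemma 3 (Gaps in the data).** Consider exact samples of $f\in\Pi_k$, and let $\bar\xi\in\mathbb P$ have $\ell_1$-distance at least $D$ from all sample points. Then $(\bar\xi,y)\in E^{\mathrm{TP}}$ whenever $|y-f(\bar\xi)|\le M(D/2)^m/m!$.

*Proof.* Fix $\omega$. If $\|\bar\xi-\omega\|_1\ge D/2$, take $P=f\in\Sigma_\omega$, for which $|y-P(\bar\xi)|\le r(\bar\xi-\omega)$. Otherwise, all sample points have distance at least $D/2$ from $\omega$. Then $P=f+y-f(\bar\xi)$ belongs to $\Sigma_\omega$ and satisfies $P(\bar\xi)=y$. ∎

Thus a narrow TP envelope requires the samples to cover $\mathbb P$ in the $\ell_1$-norm.

### C. An envelope from extrapolated Bernstein polynomials

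The set $\Sigma_\omega$ bounds the remainder at each sample separately. However, these remainders are values of one smooth function, and they cancel in suitable averages.

For $\xi\in\mathbb P$, let $Z_1,Z_2,\dots$ be independent random vertices of $\mathbb P$, equal to $e_i$ with probability $\xi_i$ and to $0$ otherwise. The Bernstein polynomial

$$B_Nf(\xi)=\mathbb E\,f\big((Z_1+\dots+Z_N)/N\big)$$

has degree at most $N$ and uses only the values of $f$ on $\mathbb G_N$.

**Lemma 4 (Averaged remainder).** Let $N\ge\max\{m,4\}$. If the TP of order $k$ of $R\in\mathcal F_M$ at $\xi\in\mathbb P$ is zero, then

$$|B_NR(\xi)|\le M\big(C/\sqrt{mN}\big)^m.$$

*Proof.* Put $V_l=(Z_l-\xi)/N$, $Y_i=V_1+\dots+V_i$ and $a_i=\mathbb ER(\xi+Y_i)$, so that $a_N=B_NR(\xi)$. The $V_l$ are centered and satisfy $\|V_l\|_1\le2/N$. By convexity, $\xi+\sum_{l\le N}t_lV_l\in\mathbb P$ for all $t_l\in[0,1]$.

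Let $j=\lfloor m/2\rfloor\ge m/3$. Newton's formula for forward differences reads

$$a_N=\sum_{l<j}\binom Nl\Delta^la_0+\sum_{i=0}^{N-j}\binom{N-1-i}{j-1}\Delta^ja_i.\tag{3}$$

The binomial weights in (3) add up to $\sum_{l\le j}\binom Nl\le(\mathrm eN/j)^j\le(3\mathrm eN/m)^j$.

For $i<j$, Taylor's theorem gives $|a_i|\le M(m/N)^m/m!\le M(\mathrm e/N)^m$. Hence the first sum in (3) is at most $(6\mathrm eN/m)^{m/2}M(\mathrm e/N)^m$ in absolute value, which has the claimed form.

For the second sum, note that $\Delta^ja_i$ is the expected mixed difference over the corners of $[0,1]^j$ of

$$\phi(t)=R\Big(\xi+Y_i+\sum_{l=1}^jt_lV_{i+l}\Big).$$

Apply $\psi(1)-\psi(0)=\psi'(0)+\int_0^1(1-t)\psi''(t)\,dt$ in each variable. A term containing a first derivative at $t_l=0$ is linear in $V_{i+l}$, and so has mean zero. Therefore

$$\Delta^ja_i=\mathbb E\int_{[0,1]^j}\prod_{l=1}^j(1-t_l)\ \partial_1^2\cdots\partial_j^2\phi(t)\,dt .$$

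Taking the expectation over $Y_i$ first yields $|\Delta^ja_i|\le(2/N)^{2j}\mu$. Here $\mu$ is the supremum of $|\mathbb E\,\partial^\alpha R(\xi+Y_i+v)|$ over $i\le N-j$, $|\alpha|=2j$, and the possible values $v$ of $\sum_lt_lV_{i+l}$. The second sum in (3) is thus at most

$$\big(12\mathrm e/(mN)\big)^j\mu\tag{4}$$

in absolute value. If $m$ is even, then $\mu\le M$ and the proof is complete.

Let $m=2j+1$, and let $G=\partial^\alpha R$ with $|\alpha|=2j$. Then $G(\xi)=0$, and $G$ is $M$-Lipschitz in the $\ell_1$-norm. Write $G=\partial_p\partial_qF$, where the third-order partial derivatives of $F$ are bounded by $M$. With $\rho=N^{-1/2}\le1/2$ and $z=(1-2\rho)y$, define for $y\in\mathbb P$

$$\tilde G(y)=\rho^{-2}\big[F(z+\rho e_p+\rho e_q)-F(z+\rho e_p)-F(z+\rho e_q)+F(z)\big].$$

This is an average of $G$ over points of $\mathbb P$ within $\ell_1$-distance $4\rho$ of $y$. Hence $|\tilde G-G|\le4M\rho$.

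The second-order partial derivatives of $F$ are $M$-Lipschitz, so those of $\tilde G$ are bounded by $2M/\rho$. Adding the centered increments one at a time gives

$$|\mathbb E\tilde G(\xi+Y_i)-\tilde G(\xi)|\le N\cdot\frac12\cdot\frac{2M}{\rho}\cdot\frac4{N^2}=4M\rho .$$

Consequently $|\mathbb EG(\xi+Y_i)|\le12M\rho$. Since $\|v\|_1\le m/N$ and $N\ge m$, we obtain

$$\mu\le12M/\sqrt N+Mm/N\le13mM/\sqrt{mN}.$$

Inserting this into (4) and using $m\le2^m$ proves the claim. ∎

Extrapolation in $1/N$ removes the contribution of the TP itself.

**Proposition 5 (Bernstein envelope).** Let $\Lambda\ge1$. There is a set $X\subset\mathbb P$ with $0\in X$ and $\ln|X|\le CH(\tau)$ that has the following property. Under Assumption 1 with $\epsilon\le\delta/(2\cdot11^m)$, the samples on $X$ determine linearly a polynomial $\hat f$ of degree at most $C\tau$ with $|\hat f-f|\le\delta$ on $\mathbb P$.

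*Proof.* For an integer $\ell\ge2$ and $i=0,\dots,k$, set

$$N_i=(m+i)\ell,\qquad w_i=\prod_{i'\ne i}\frac{N_i}{N_i-N_{i'}}=\frac{(-1)^{k-i}(m+i)^k}{i!\,(k-i)!}.$$

The $w_i$ are the Lagrange weights at $0$ for the nodes $1/N_i$. They satisfy $\sum_i|w_i|\le(4m)^k/k!\le11^m$. Let $X=\bigcup_i\mathbb G_{N_i}$, regard the measurements $\tilde y$ as a function on $X$, and define

$$\hat f=\sum_{i=0}^kw_iB_{N_i}\tilde y .\tag{5}$$

Let $1\le|\alpha|\le k$. In the expansion of $\mathbb E(V_1+\dots+V_N)^\alpha$, every term in which some $V_l$ occurs exactly once vanishes. This moment is therefore $N^{-|\alpha|}$ times a polynomial in $N$ of degree at most $|\alpha|/2$. It is thus a polynomial in $1/N$ of degree at most $k$ without constant term. Expanding around $\xi$ shows that $\sum_iw_iB_{N_i}P(\xi)=P(\xi)$ for every $P\in\Pi_k$.

Now split $f$ into its TP at $\xi$ and the remainder. Lemma 4 gives, for an absolute constant $C_0\ge1$,

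$$|\hat f(\xi)-f(\xi)|\le11^m\epsilon+11^mM\Big(\frac{C}{m\sqrt\ell}\Big)^m\le11^m\epsilon+\frac M{m!}\Big(\frac{C_0}{\sqrt\ell}\Big)^m .$$

For $\ell=\lceil4C_0^2\Lambda^2\rceil$ this is at most $\delta$. Moreover $N_i\le C\tau$, so $\ln|X|\le\ln m+H(C\tau)\le CH(\tau)$ by (1). ∎

### D. A lower bound for all methods

To show that Proposition 5 is optimal, we need a bump whose derivatives of order $m$ are bounded by one and which vanishes at spread-out points of Euclidean norm $O(\sqrt m)$. A radial bump cannot do this for large $m$. By Taylor's theorem along a coordinate axis, its radius is at least $(m!)^{1/m}$.

**Lemma 6 (A narrow bump).** Let $K=2^{16}$. For all $n$ and $m$, there is an $m$ times continuously differentiable function $b:\mathbb R^n\to\mathbb R$ with $b(0)=1$, $|\partial^\alpha b|\le1$ for $|\alpha|=m$, and

$$b(v)=0\quad\text{whenever}\quad Q(v):=\sum_{i=1}^n\min\{v_i^2,1\}\ge Km .$$

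*Proof.* The function $p(t)=1-(\sin t/t)^2$ takes values in $[0,1]$, has type $2$, and satisfies $p(t)\ge\frac14\min\{t^2,1\}$. Put $\Psi(v)=\sum_ip(v_i)$.

For $j\ge0$, let $U_j$ be a sum of $8^jn$ independent Bernoulli variables, of which $8^j$ have success probability $p(v_i)$ for each $i$. Thus $\mathbb EU_j=8^j\Psi(v)$. Define

$$T_j=256m(2-2^{-j}),\qquad\chi_j(v)=\Pr[U_j\le8^jT_j],\qquad b_j=\chi_0\chi_1\cdots\chi_j .$$

The function $\chi_j$ is a polynomial of degree at most $8^j$ in each $p(v_i)$. Hence $b_j$ has type $2(1+8+\dots+8^j)\le3\cdot8^j$. Moreover, $0\le b_j\le1$ and $b_j(0)=1$.

For $j\ge1$, the midpoint of $[T_{j-1},T_j]$ has distance $128m2^{-j}$ from both endpoints. If $\Psi(v)$ is below the midpoint, apply Chernoff's bound to $1-\chi_j$. Otherwise apply it to $\chi_{j-1}$. In both cases,

$$0\le b_{j-1}-b_j\le\chi_{j-1}(1-\chi_j)\le\exp\Big(-\frac{8^{j-1}(128m2^{-j})^2}{1024m}\Big)=\mathrm e^{-2^{j+1}m}\le\mathrm e^{-4jm}.$$

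Apply Bernstein's inequality to $b_0$ and to each difference $b_{j-1}-b_j$. It shows that $b_j$ converges uniformly, with all derivatives up to order $m$, to a function $b_\infty$ with

$$|\partial^\alpha b_\infty|\le3^m\Big(1+\sum_{j\ge1}(8\mathrm e^{-4})^{jm}\Big)\le4^m,\qquad|\alpha|\le m .$$

If $\Psi(v)>512m$, then $\chi_j(v)\to0$ by Chernoff's bound, and so $b_\infty(v)=0$. Since $\Psi(v/4)\ge Q(v)/64$, the function $b(v)=b_\infty(v/4)$ has all the stated properties. ∎

**Proposition 7 (Functions hidden from the samples).** Let $\Lambda>0$, and let $X\subset\mathbb R^n$ satisfy $|X|<\mathrm e^{cH(m\Lambda^2)}$ for a sufficiently small absolute constant $c$. Then there are a point $\bar\xi\in\mathbb P$ and an $m$ times continuously differentiable function $g:\mathbb R^n\to\mathbb R$ with

$$g=0\text{ on }X,\qquad g(\bar\xi)=1,\qquad|\partial^\alpha g|\le(m\Lambda)^m\ \text{ for }|\alpha|=m .$$

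*Proof.* Put $\sigma=m\Lambda$, $\tau=m\Lambda^2$, $K'=32K$ and $\Lambda_0=13K'$. We distinguish three cases.

*Case 1: $\Lambda\le\Lambda_0$.* By (1), $H(\tau)\le2\Lambda_0^2H(k)$. For small $c$ we thus have $|X|<\dim\Pi_k$. Some nonzero polynomial in $\Pi_k$ then vanishes on $X$, and a multiple of it serves as $g$.

*Case 2: $\Lambda>\Lambda_0$ and $n\le K'm$.* Here $y=\sigma/(2\pi n)\ge2$ and $\tau/n\le K'(2\pi y)^2$. Hence $H(\tau)\le Cn\ln y$ by (1), and $|X|<y^n$ for small $c$.

The real trigonometric polynomials with period $1/n$ and degree at most $\lfloor y\rfloor$ in each variable form a space of dimension at least $y^n$. A nonzero element $g$ therefore vanishes on $X$. Normalize it so that $g(\bar\xi)=\sup|g|=1$ for some $\bar\xi\in[0,1/n]^n\subset\mathbb P$. It has type $\sigma$, so Bernstein's inequality gives the derivative bound.

*Case 3: $\Lambda>\Lambda_0$ and $n>K'm$.* Set

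$$t=\min\{n,\lfloor\tau/K'\rfloor\}\ge K'm,\qquad N=\big\lfloor\sqrt{\tau/(K't)}\big\rfloor\ge1,\qquad q=1+N\lfloor n/t\rfloor\ge2 .$$

Choose $t$ disjoint blocks of $\lfloor n/t\rfloor$ coordinates. In each block, select one of $q$ vectors: either $0$, or $\nu e_i/(tN)$ with $i$ in the block and $\nu\in\{1,\dots,N\}$. Summing over the blocks gives $q^t$ points of $\mathbb P$.

A greedy selection (the Gilbert–Varshamov argument) yields a set $W$ of at least $q^{t/6}$ such points, any two of which differ in at least $t/4$ blocks. Indeed, with $\eta=1/(3q-3)$, the number of points excluded by one selected point is at most

$$\sum_{i\le t/4}\binom ti(q-1)^i\le\eta^{-t/4}(1+\eta(q-1))^t\le\big(1.76\,(q-1)^{1/4}\big)^t\le q^{5t/6}.$$

Let $z\ne z'$ belong to $W$ and let $\xi\in\mathbb R^n$. Each block in which $z$ and $z'$ differ has a coordinate where they differ by at least $1/(tN)$. In that coordinate, one of them differs from $\xi$ by at least $1/(2tN)$. Since $\sigma^2=m\tau$ and $tN^2\le\tau/K'$,

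$$Q(\sigma(\xi-z))+Q(\sigma(\xi-z'))\ge\min\Big\{\frac{\sigma^2}{16tN^2},\frac t4\Big\}\ge2Km .$$

By Lemma 6, at most one of the functions $b(\sigma(\cdot-z))$, $z\in W$, is nonzero at $\xi$. If $|X|<q^{t/6}$, one of them vanishes on all of $X$ and serves as $g$.

It remains to check that $H(\tau)\le Ct\ln q$. If $t=n$, then $\tau/n\le K'q^2$. If $t<n$, then $\tau\le2K't$ and $n/\tau\le q$. In both cases the inequality follows from (1). ∎

### E. Comparison of the envelopes

**Theorem 8 (Sample complexity of envelopes).** There are absolute constants $c,C>0$ such that, for all $n\ge1$, $k\ge1$ and $\Lambda\ge1$, with $\delta$ as in (2),

$$\binom{n+m\Lambda^2}{n}^{c}\le S^*(\delta)\le\binom{n+m\Lambda^2}{n}^{C},\tag{6}$$

$$\Big(\frac\Lambda4\Big)^n\le S^{\mathrm{TP}}(\delta)\le(14\Lambda)^n\binom{n+k}{n}.\tag{7}$$

*Proof.* Proposition 5 applies to every consistent function, which gives the upper bound in (6).

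For the lower bound, consider exact samples of $f=0$ and apply Proposition 7 with $\Lambda/(2\mathrm e)$ in place of $\Lambda$. By (1), this changes $H$ by at most an absolute factor. Since $m!\ge(m/\mathrm e)^m$, both functions $\pm2\delta g$ are consistent. Hence $E^*$ does not have accuracy $\delta$.

Next, suppose that $E^{\mathrm{TP}}$ has accuracy $\delta$ for $f=0$. By Lemma 3, the $\ell_1$-balls of radius $2/\Lambda$ around the sample points cover $\mathbb P$. Comparing volumes gives $S(4/\Lambda)^n\ge1$.

For the upper bound in (7), let $N=\lceil4\Lambda\rceil$ and

$$\Omega=\{\omega\in\tfrac1{nN}\mathbb N^n:\|\omega\|_1\le1-1/N\},\qquad|\Omega|=\binom{nN}{n}\le(14\Lambda)^n .$$

The simplices $\omega+\mathbb P/N$, $\omega\in\Omega$, lie in $\mathbb P$ and cover it. To see this, take for a given $\xi$ a componentwise maximal $\omega\in\Omega$ with $\omega\le\xi$. Either $\|\omega\|_1=1-1/N$, or $\xi_i-\omega_i<1/(nN)$ for all $i$. In both cases $\|\xi-\omega\|_1\le1/N$.

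Sample on all grids $\omega+\mathbb G_k/N$. On $\omega+\mathbb P/N$ we have $r(\xi-\omega)\le4^{-m}\delta$. Two elements of $\Sigma_\omega$ thus differ by at most $2\cdot4^{-m}\delta$ on the grid, and by at most $4^k$ times this value on the small simplex. The sections of $E^{\mathrm{TP}}$ there have diameter at most $2(4^k+1)4^{-m}\delta\le2\delta$. ∎

For fixed $k$ and $\Lambda>4$, the optimum (6) is $n^{\Theta(k\Lambda^2)}$ as $n\to\infty$, while (7) is exponential in $n$. Both lower bounds were proved for one fixed function and arbitrary sample points. They therefore also cover adaptive and random sampling.

**Remark 9 (Other operation sets).** A polytope with $N+1$ vertices and $\ell_1$-diameter $D$ is an affine image of the $N$-dimensional simplex. Pulling back replaces $M$ by $MD^m$, so Proposition 5 applies in barycentric coordinates. The number of samples thus remains polynomial on the unit $\ell_1$-ball and on the product of a simplex with an input interval. Some restriction on the set is necessary: on $[0,1]^n$, every method needs at least $2^{\lfloor n/2\rfloor}$ samples for $\delta<M$ [7].

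## IV. Sample complexity of dissipativity verification

A system property might be verifiable without a uniformly accurate envelope. We show that the separation nevertheless persists. Consider

$$\dot x=f(x,u),\qquad\xi=(x,u)\in\mathbb P,\qquad n=n_x+n_u,$$

where each component of $f$ satisfies Assumption 1.

**Definition 10 (Dissipativity and margin).** The system is *dissipative* on $\mathbb P$ for a continuous supply rate $s$ if there is a continuous storage function $\lambda\ge0$ with

$$\lambda(x(T))\le\lambda(x(0))+\int_0^Ts(\xi(t))\,dt$$

along all trajectories in $\mathbb P$. It has *margin* $\delta\ge0$ if a continuously differentiable $\lambda\ge0$ satisfies

$$\nabla\lambda(x)^Tf(\xi)+\delta\|\nabla\lambda(x)\|_1\le s(\xi)\qquad\text{for all }\xi\in\mathbb P .$$

Following [15], we call data *informative* if all consistent systems are dissipative. Each system may have its own storage function. No sound method can verify dissipativity from data that are not informative.

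Our lower bounds use two observations. First, a system with an equilibrium $\bar\xi\in\mathbb P$ such that $s(\bar\xi)<0$ is not dissipative. Second, the dissipativity tests of [1] impose $\nabla\lambda(x)^Ty\le s(\xi)$ at all points $(\xi,y)$ of the envelope. If $(\bar\xi,0)\in E^{\mathrm{TP}}$ and $s(\bar\xi)<0$, they are infeasible for all storage functions, partitions and SOS multipliers. We then say that *TP verification fails*.

**Theorem 11 (Dissipativity with a margin).** Let $n\ge2$, $k\ge1$ and $\Lambda\ge1$, with $\delta$ and $\tau$ as in (2).

(i) Form $\hat f$ componentwise from the at most $\mathrm e^{CH(\tau)}$ samples of Proposition 5, with $\epsilon\le\delta/(2\cdot11^m)$. If $\hat f$ has margin $\delta$, then the data are informative. If $f$ has margin $2\delta$, then $\hat f$ has margin $\delta$.

(ii) The single-input system

$$\dot x=16\delta(e_1u-x),\qquad s(x,u)=u^2-\|x\|_2^2+\tfrac13\tag{8}$$

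has margin $2\delta$. No set of fewer than $\mathrm e^{cH(\tau)}$ exact samples of it is informative.

(iii) For system (8), TP verification fails for every set of fewer than $(\Lambda/64)^n$ exact samples.

*Proof.* Part (i) follows from $|\nabla\lambda^T(\hat f-f)|\le\delta\|\nabla\lambda\|_1$, which holds for every consistent $f$.

For (8), take $\lambda=\|x\|_2^2/(16\delta)$. Then $\nabla\lambda^Tf=2x_1u-2\|x\|_2^2\le u^2-\|x\|_2^2$ and $2\delta\|\nabla\lambda\|_1\le1/4$. This proves the margin.

On the smaller simplex $\mathbb P'=\frac34e_1+\frac14\mathbb P$ we have $x_1\ge3/4$ and $u\le1/4$, so $s<0$ there. Also, $|f_i|\le16\delta$ on $\mathbb P$.

Apply Proposition 7 with $\Lambda/(16\mathrm e)$ to the points $4\tilde\xi_i-3e_1$, again using (1). The function $h(\xi)=g(4\xi-3e_1)$ vanishes at all sample points and equals one at some $\bar\xi\in\mathbb P'$. Its partial derivatives of order $m$ are bounded by $(m\Lambda/(4\mathrm e))^m\le M/(16\delta)$. Hence $f-f(\bar\xi)h$ is consistent and has the equilibrium $\bar\xi$. This proves (ii).

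Fewer than $(\Lambda/64)^n$ balls of $\ell_1$-radius $D=8/\Lambda$ have total volume less than $4^{-n}/n!$. They therefore miss some $\bar\xi\in\mathbb P'$. Since $M(D/2)^m/m!=4^m\delta\ge16\delta$, Lemma 3 gives $(\bar\xi,0)\in E^{\mathrm{TP}}$. This proves (iii). ∎

For quadratic storage functions, the optimization problem can also be kept of polynomial size.

**Corollary 12 (An SDP of polynomial size).** Fix $k,M,\delta$ with $\Lambda\ge1$, and fix $\Gamma>0$. Let $s$ be a polynomial of degree at most two, and let $|s|\le\Gamma$ and $|f_i|\le\Gamma$ on $\mathbb P$. From the samples of Theorem 11(i), one can form an SDP of size polynomial in $n$ whose feasibility implies dissipativity. It is feasible whenever some $\mathcal X\succeq0$ with $\max_j\|\mathcal Xe_j\|_1\le1$ satisfies $2x^T\mathcal Xf\le s-5\delta$ on $\mathbb P$.

*Proof.* The polynomial $\Phi=s-2x^T\mathcal X\hat f-2\delta$ has degree at most some $d$ independent of $n$. For $N\ge d$, write $\Phi=B_N\phi_N$. The Bernstein coefficients $\phi_N:\mathbb G_N\to\mathbb R$ are unique and affine in $\mathcal X$. The SDP is

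$$\mathcal X\succeq0,\qquad\max_j\|\mathcal Xe_j\|_1\le1,\qquad\phi_N\ge0 .$$

The norm constraint implies $|2x^T\mathcal X(\hat f-f)|\le2\delta$. Feasibility gives $\Phi\ge0$ on $\mathbb P$, so $x^T\mathcal Xx$ is a storage function.

Conversely, the matrix in the statement gives $\delta\le\Phi\le3\Gamma$ on $\mathbb P$. By [9, Theorem 2.2], the oscillation of $\phi_d$ is at most $\binom{2d-1}{d}d^d$ times the oscillation of $\Phi$ on $\mathbb P$.

A point $\nu\in\mathbb G_N$ is the mean of a list of $N$ vertices. Draw $d$ entries from this list and evaluate $\phi_d$ at their mean. Without replacement, the expectation is $\phi_N(\nu)$, by exchangeability and uniqueness of the coefficients. With replacement, it is $\Phi(\nu)$. The two draws can be coupled to agree with probability at least $1-d^2/N$. Hence

$$\phi_N(\nu)\ge\delta-3\Gamma\binom{2d-1}{d}d^{d+2}/N .$$

This is nonnegative for some $N$ independent of $n$, and $|\mathbb G_N|\le(n+1)^N$. ∎

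The corollary covers system (8), with $\mathcal X=I$, after its supply rate is multiplied by $16\delta$.

## V. Sample complexity of an $\mathcal L_2$-gain

As in [1], a system has $\mathcal L_2$-gain at most $\gamma$ on $\mathbb P$ if it is dissipative for $s=\gamma^2\|u\|_2^2-\|x\|_2^2$. This supply rate vanishes at the origin, so a uniform error bound no longer suffices. We study the single-input system

$$\dot x=-x+e_1u,\qquad n=n_x+1,\tag{9}$$

whose gain is one. Its linearity is not known to the verification method.

**Theorem 13 ($\mathcal L_2$-gain).** Fix $k\ge1$, let $M=1$, and let $n$ be sufficiently large in terms of $k$. For exact samples of (9), the following hold.

(i) There is a set of at most $\exp(C_k\min\{n,\ n^{2/m}\ln n\})$ sample points for which all consistent systems have gain at most $2$, with the common storage function $\|x\|_2^2$.

(ii) For every set of fewer than $\exp(c_kn^{2/m})$ sample points, some consistent system has no finite gain.

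(iii) For every set of fewer than $\big(n_x^{1/m}/(4\mathrm em)\big)^{n_x}$ sample points, TP verification fails for all $\gamma$.

*Proof.* (i) Let $X$ be the set of Proposition 5 for $\delta=1/(8n)$. Here $\Lambda\ge1$ and $\tau\le C_kn^{2/m}$. Sample on the sets $2^{-l}X$ for $l=0,\dots,L$, where $L=\lceil\log_2(16k^2n)\rceil$. By (1), the number of points is as stated.

Let $g$ be a component of the difference between a consistent system and (9). Then $g\in\mathcal F_1$ vanishes at all sample points. We claim that

$$|g(\xi)|\le\|\xi\|_1/(4n)\qquad\text{on }\mathbb P.\tag{10}$$

Proposition 5, applied to $2^{lm}g(2^{-l}\cdot)\in\mathcal F_1$, gives $|g|\le2^{-lm}\delta$ on $2^{-l}\mathbb P$. This proves (10) on each shell $2^{-l-1}\le\|\xi\|_1\le2^{-l}$ with $l\le L$.

For the remaining points, let $\rho=2^{-L}$ and $\psi(t)=g(tv)$, where $v\in\mathbb P$ and $\|v\|_1=1$. On $[0,\rho]$ we have $|\psi|\le\rho^m$ and $|\psi^{(m)}|\le1$. The TP of order $k$ of $\psi$ at any point of this interval is therefore bounded by $2\rho^m$ on it. Markov's inequality yields $|\psi'|\le4k^2\rho^k\le1/(4n)$. Since $\psi(0)=0$, claim (10) follows.

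By (10), the difference contributes at most $\|\xi\|_1^2/(2n)\le\|\xi\|_2^2/2$ to the derivative of $\|x\|_2^2$. Along every consistent system, therefore,

$$\frac d{dt}\|x\|_2^2\le-2\|x\|_2^2+\tfrac12x_1^2+2u^2+\tfrac12(\|x\|_2^2+u^2)\le4u^2-\|x\|_2^2 .$$

(ii) Fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $t\ge1$ and $\theta\in\{-1,1\}^{n_x}$, put

$$g(x)=\phi(\theta^Tx)\big(1-\phi(t\|x\|_2^2)\big).$$

A partial derivative of $\phi(\|y\|_2^2)$ of order between $1$ and $m$ vanishes unless $\|y\|_2\le1$. It is a sum of at most $C_k$ terms, each a derivative of $\phi$ times a monomial in $y$. It is thus bounded independently of the dimension. Consequently $|\partial^\alpha g|\le C_kt^{m/2}$ for $|\alpha|=m$. Choose $t=c_kn_x^{2/m}$ with $c_k\le1/4$ so small that this bound is at most $n_x/2$.

Draw $\theta$ uniformly at random. A sampled state $\tilde x_i$ has $g(\tilde x_i)\ne0$ only if $\|\tilde x_i\|_2^2<1/t$ and $\theta^T\tilde x_i>1/2$. By Hoeffding's inequality [16], this has probability at most $\mathrm e^{-t/8}$. Moreover, $A=\{i:\theta_i=1\}$ has at least $n_x/2$ elements with probability at least $1/2$. If $S<\mathrm e^{t/8}/2$, some $\theta$ therefore gives both $|A|\ge n_x/2$ and $g=0$ at all sampled states.

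For this $\theta$, let $\bar x=|A|^{-1}\sum_{i\in A}e_i$. Then $\theta^T\bar x=1$ and $t\|\bar x\|_2^2\le1/2$, so $g(\bar x)=1$. Since $\bar x_i\le2/n_x$, the system

$$\dot x=-x+e_1u+\bar x\,g(x)$$

is consistent. It has the equilibrium $(\bar x,0)\in\mathbb P$, where $s<0$ for every $\gamma$.

(iii) Let $D=2mn_x^{-1/m}$. The $\ell_1$-balls of radius $D$ around the sampled states in $\mathbb R^{n_x}$ have total volume at most $S(2\mathrm eD/n_x)^{n_x}<n_x^{-n_x}$. They therefore miss some $\bar x\in(0,1/n_x]^{n_x}$. At $\bar\xi=(\bar x,0)$ we have $|f_i(\bar\xi)|\le1/n_x\le(D/2)^m/m!$. By Lemma 3, $(\bar\xi,0)\in E^{\mathrm{TP}}$, while $s(\bar\xi)<0$ for every $\gamma$. ∎

For second-order TPs, for instance, the logarithm of the optimal number of samples is $n^{2/3+o(1)}$. For TP envelopes it is at least $\frac13n\ln n-O(n)$.

## VI. Conclusions

On the simplex, with a common derivative bound and $k\ge1$, piecewise Taylor envelopes can need exponentially more samples than necessary. Tighter ellipsoids, further expansion points and higher SOS degrees cannot remove this loss, because it arises from bounding the remainders separately. The polynomial (5) exploits their cancellation, and the logarithm of its sample count is optimal up to an absolute factor.

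The constants are not optimized, so the results make no claim about low-dimensional examples such as those in [1]. The lower bounds hold for arbitrary sample points, whereas the upper bounds use designed points rather than a given trajectory. For $k\ge2$, a factor $\ln n$ remains open between the exponents in Theorem 13(i) and (ii).
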